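\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[square]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\test}{\mathrm{test}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\pv}{\mathsf{p}}
\newcommand{\Csm}{\hat C^{\mathrm{sm}}}
\newcommand{\MS}{\texttt{MS-RLCP}}

\title{Multi-source conformal prediction:\\ coverage at every sample size and bandwidth}
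\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-Source Randomly Localized Conformal Prediction (MS-RLCP) calibrates on the source that appears best represented near the test point. Its guarantee under Lipschitz covariate shift \citep{hcc} includes a penalty for source selection that makes the bound vacuous at bandwidths below $n^{-1/(2d)}$. We remove this penalty without changing the method. For every kernel and sample size, the coverage loss is at most a multiple of the mean perturbation distance, and the density ratio may be unbounded. The multiple is linear in the number of sources, which is optimal. For the box kernel with bandwidth $h$, miscoverage is at most $\alpha(1+O(h))$ plus a remainder exponentially small in $1/h$. For both box and Gaussian kernels, there is a range of bandwidths in which coverage is at least $1-\alpha$ with no error term, while the prediction threshold is finite with probability tending to one. Lower bounds show that the box-kernel results are essentially sharp.
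\end{abstract}

\noindent\textbf{Keywords:} Conformal prediction, covariate shift, source selection, random localization, finite-sample coverage

\section{Introduction}

Predictions for a new population often have to be calibrated on data collected from several others. A hospital without outcome data of its own, for example, may depend on partner hospitals that each see only some kinds of patients. Conformal prediction \citep{vovk} does not apply directly, because the test point is not exchangeable with any source. \citet{hcc} propose a simple remedy, \MS: perturb the test feature, select the source with the most kernel mass around the perturbed point, and calibrate locally within that source.

A narrower kernel should make this method more robust to covariate shift. However, it also makes the selection noisier, and the existing analysis counts every poor selection as a coverage failure. The guarantee therefore disappears under strong localization. This leads us to ask: \emph{how much coverage does noisy source selection actually cost?}

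\subsection{Problem setup}

There are $K$ independent sources. Source $k\in[K]$ has feature distribution $P_k$ on $\cX$, and holds $n_k\ge1$ training and $m_k\ge1$ calibration observations, i.i.d.\ from $P_k\times P_{Y\mid X}$. The test pair $(X_0,Y_0)$ is an independent draw from $P_\test\times P_{Y\mid X}$. We write
\[
n:=\min_k n_k,\qquad m:=\max_k m_k,\qquad r:=\frac{\max_k\max\{n_k,m_k\}}{n},
\]
so that $r=1$ for balanced splits.

Let $f_k$ be the density of $P_k$ with respect to a common dominating measure, and let $\nu$ be the measure with density $\max_kf_k$. Following \citet{hcc}, put $B:=\nu(\cX)\in[1,K]$ and call $\bar P:=\nu/B$ the \emph{envelope distribution}. Let $g_k$ and $g$ be the densities of $P_k$ and $P_\test$ with respect to $\bar P$.

The method uses a kernel $H$, where each $H(x,\cdot)$ is a probability density, and a perturbed feature $\tilde X\sim H(X_0,\cdot)$. Set $\mu_k(t):=\int H(x,t)\dd P_k(x)$ and $\mu_*:=\max_k\mu_k$. When $\cX=\R^d$, let $\sigma$ be the larger of the two values of $\E\|X_0-\tilde X\|$ obtained with $X_0\sim\bar P$ and with $X_0\sim P_\test$. The two values agree for translation-invariant kernels. These include the Gaussian kernel, $\tilde X\sim\mathcal N(X_0,h^2I_d)$, and the box kernel, for which $\tilde X$ is uniform on the closed ball $B_h(X_0)$.

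Suppose that $g,g_1,\dots,g_K$ are $L$-Lipschitz and $g$ is bounded. For such kernels, the main theorem of \citet[Theorem~3.3]{hcc} states that the \MS{} set $\hat C$ satisfies
\begin{equation}\label{eq:old}
\P(Y_0\notin\hat C)\le\alpha+\frac1n+2L\sigma\Bigl(1+\frac{2\|g\|_\infty}{B}\Bigr)
+\P\Bigl(\mu_*(\tilde X)\le2\|H\|_\infty\sqrt{\tfrac{2\log(2Kn)}{n}}\Bigr).
\end{equation}
If the sources have bounded Lebesgue densities, the last term equals one unless $h\gtrsim(\log n/n)^{1/(2d)}$. Hence \eqref{eq:old} cannot certify a loss of smaller order than $(\log n/n)^{1/(2d)}$, although local calibration remains possible down to $h\asymp n^{-1/d}$. Our goal is to determine the coverage of the method at all bandwidths.

\subsection{Related work}

\paragraph{Randomly localized conformal prediction.}
RLCP \citep{hb} builds on weighted and localized conformal prediction \citep{tbcr,guan}. Theorem~3 of \citet{hb} bounds its additive coverage loss under covariate shift for one source. \citet{mpz} and \citet{conrad} obtain conditional coverage rates for single-source RLCP when the conditional score distribution is smooth. We impose no conditions on the scores or on $P_{Y\mid X}$. To our knowledge, \eqref{eq:old} and its locally Lipschitz version \citep[Theorem~B.1]{hcc} are the only previous bounds of this kind for \MS.

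\paragraph{Coverage over a class of shifts.}
\citet{lu} and \citet{yj} guarantee coverage for mixtures of sources, and \citet{ying} combine sources using likelihood ratios. \citet{gibbs} obtain exact coverage over finite-dimensional classes of shifts, and coverage with a quantified error over infinite-dimensional classes. Informative sets cannot be valid under all shifts \citep{limits}.

\paragraph{Misspecified weights.}
The coverage error of weighted conformal prediction can be bounded by the error in its weights, either in the population \citep{lc} or after normalizing within the sample \citep[Theorem~1]{mpz}. Our Lemma~\ref{lem:one} is a variant of the second kind of bound. The new step is Lemma~\ref{lem:sum}, which averages it over the selected source.

\subsection{Our approach}

We analyze selection and calibration jointly, and obtain three kinds of results.
\begin{itemize}
\item \textbf{No additive selection penalty.} For every kernel, the three error terms in \eqref{eq:old} can be replaced by $33KrL\sigma$, even if $g$ is unbounded (Theorem~\ref{thm:main}). With no smoothness assumptions at all, the loss still vanishes as $h\to0$, uniformly in $n$ (Corollary~\ref{cor:free}).
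\item \textbf{Relative error and exact coverage.} For the box kernel, the leading loss is $O(\alpha Lh)$ with an absolute constant (Theorem~\ref{thm:box}). Coverage is eventually at least $1-\alpha$ when $n^{-1/d}\ll h\ll n^{-1/(d+1)}$, and likewise for the Gaussian kernel in a narrower range (Theorem~\ref{thm:exact}).
\item \textbf{Lower bounds.} The factor $K$, the order $\alpha Lh$ and the box-kernel condition for exact coverage are sharp up to constants, the last for fixed $\alpha$. No selection rule can handle substantially more sources than our box-kernel bound allows (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Multi-Source Randomly Localized Conformal Prediction}

We first recall the method, in a $p$-value form suited to our proofs, and then explain the idea of the analysis.

\subsection{RLCP and source selection}

Fix $\tilde X=t$ and write $w(x):=H(x,t)$. Source $k$ fits a real-valued score $s_k$ on its training data. Index its calibration observations by $i=1,\dots,m_k$ and the test pair by $i=0$. Put $S_i:=s_k(X_i,Y_i)$, $w_i:=w(X_i)$ and $W:=\sum_{i=0}^{m_k}w_i$. For $u\in[0,1]$, define
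\[
\pv_u:=\frac1W\sum_{i=0}^{m_k}w_i\bigl(\one\{S_i>S_0\}+u\one\{S_i=S_0\}\bigr).
\]
The RLCP set consists of the candidate values of $Y_0$ for which $\pv_1>\alpha$. Equivalently, it is $\{y:s_k(X_0,y)\le\hat q\}$, where $\hat q$ is the $(1-\alpha)$-quantile of $W^{-1}(w_0\delta_{+\infty}+\sum_{i\ge1}w_i\delta_{S_i})$. The threshold $\hat q$ is finite exactly when $w_0\le\alpha W$. The \emph{smoothed} set uses $\pv_U$ instead, with an independent $U\sim\mathrm{Unif}[0,1]$.

\MS{} selects
\begin{equation}\label{eq:select}
\hat k\in\arg\max_{k\in[K]}\frac1{n_k}\sum_{i=1}^{n_k}w(X^{\mathrm{train}}_{i,k}),
\end{equation}
with any fixed rule for ties, and reports the RLCP set $\hat C$ of source $\hat k$. We denote the smoothed version by $\Csm$. Always $\Csm\subseteq\hat C$.

\begin{lemma}[\citealp{tbcr,hb}]\label{lem:wcp}
Fix $t$, $k$ and the training data, with $0<\mu_k(t)<\infty$. Suppose that $X_0$ is drawn from $Q_k:=wP_k/\mu_k(t)$. Given the unordered collection of the $m_k+1$ observations, each is the test observation with probability proportional to its weight, and $\pv_U$ is uniform on $[0,1]$.
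\end{lemma}

The last assertion rests on a deterministic identity. If $\pv_U^{(i)}$ is the $p$-value with observation $i$ in the test role, then
\begin{equation}\label{eq:tile}
\sum_{i=0}^{m_k}w_i\,\P_U\bigl(\pv^{(i)}_U\le\alpha\bigr)=\alpha W.
\end{equation}
Indeed, the ranges of the $p$-values for the distinct scores tile $[0,1]$, with lengths proportional to their total weights.

\subsection{Role of the calibration sample}

Rule \eqref{eq:select} is likely to choose a poorly represented source only when even the best source has few observations near $\tilde X$. The chosen source then tends to have fewer still. Its local distribution may be badly distorted, but its calibration sample carries little weight relative to the test point, so the distortion barely affects the $p$-value. We show that these two effects cancel.

The unsmoothed set has a second protection. Its quantile is rounded upward, which makes it slightly conservative. We bound this gain from below and show that, at small bandwidths, it exceeds the entire loss from covariate shift.

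\section{Theoretical Guarantees}\label{sec:theory}

We use the assumptions of \citet{hcc}, except that neither $g$ nor $H$ has to be bounded.

\begin{assumption}\label{as:ac}
$P_\test$ has a density $g$ with respect to $\bar P$.
\end{assumption}

\begin{assumption}\label{as:lip}
$\cX=\R^d$, and $g,g_1,\dots,g_K$ are $L$-Lipschitz for some $L>0$.
\end{assumption}

\subsection{Finite-sample bound on coverage}

We state the Lipschitz case here. It follows from Theorem~\ref{thm:general} in Appendix~\ref{app:general}, which needs only Assumption~\ref{as:ac}. Define
\[
\gamma:=\min\{\|g\|_\infty,1+B\},\qquad
\eta(t):=\min\Bigl\{1,K\exp\Bigl(-\frac{n\mu_*(t)}{12\|H\|_\infty}\Bigr)\Bigr\},
\]
with $\eta\equiv1$ if $H$ is unbounded.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:ac} and~\ref{as:lip}, for every $\alpha\in(0,1)$, every kernel and all sample sizes,
\[
\P(Y_0\in\hat C)\ge1-\alpha-\Delta
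\qquad\text{and}\qquad
\bigl|\P(Y_0\in\Csm)-(1-\alpha)\bigr|\le\Delta,
\]
where
\begin{equation}\label{eq:main}
\Delta:=L\sigma+\min\Bigl\{\frac{16Kr\gamma}{B}L\sigma,\ \frac{4\gamma}{B}L\sigma+\E\,\eta(\tilde X)\Bigr\}\le33KrL\sigma.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The result compares with \eqref{eq:old} as follows.

\smallskip\noindent\textbf{(a)} The first entry of the minimum is the main improvement. It depends on the sample sizes only through their ratio $r$. For fixed $K$ and $r$, it gives a loss of order $h$ at every bandwidth, including those of order $n^{-1/d}$.

\smallskip\noindent\textbf{(b)} The second entry is a routine sharpening of the argument of \citet{hcc}. Since
\[
\E\,\eta(\tilde X)\le\frac1n+\P\Bigl(\mu_*(\tilde X)\le\frac{12\|H\|_\infty\log(Kn)}n\Bigr),
\]
it shows that \eqref{eq:main} implies \eqref{eq:old} for all $K$ and $r$, once $n\ge18\log(2Kn)$.

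\smallskip\noindent\textbf{(c)} The bound for $\Csm$ is two-sided. The improvement therefore does not come from overcoverage in sparse regions.

\smallskip
The general theorem also covers shifts with no regularity.

\begin{corollary}\label{cor:free}
Let $\cX=\R^d$ and $H(x,t)=h^{-d}\kappa((t-x)/h)$ for a probability density $\kappa$. Fix $r_0\ge1$ and any $P_1,\dots,P_K,P_\test$ satisfying Assumption~\ref{as:ac}. Then
\[
\lim_{h\to0}\ \sup\ \bigl|\P(Y_0\in\Csm)-(1-\alpha)\bigr|=0,
\]
where the supremum is over $\alpha$, $P_{Y\mid X}$, the score-fitting routines, and all sample sizes with $r\le r_0$.
\end{corollary}

\subsection{Relative error and exact coverage}

An additive loss of order $Lh$ is small compared with $\alpha$ only if $Lh\ll\alpha$. For the box kernel, the leading loss is in fact proportional to $\alpha$, and it does not grow with $K$ or $r$. Let $\bar p:=\sup_{k,t}P_k(B_h(t))$.

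\begin{theorem}\label{thm:box}
Suppose that Assumptions~\ref{as:ac} and~\ref{as:lip} hold, $\alpha\in(0,1/2]$, and $H$ is the box kernel.
\begin{enumerate}
\item[(a)] For all sample sizes and all $h>0$,
\begin{equation}\label{eq:box}
\P(Y_0\notin\hat C)\le\alpha(1+2Lh)\Bigl(1+\frac{7Lh}{B}\Bigr)+K\exp\Bigl(-\frac{B}{250\,rLh}\Bigr).
\end{equation}
\item[(b)] If $\bar p\le1/2$ and $Lh(1+m\bar p)\le1/32$, then $\P(Y_0\in\hat C)\ge1-\alpha$. This holds for every $K$ and $r$, and for every selection rule based on $\tilde X$ and the training data.
\end{enumerate}
\end{theorem}

Part (b) allows as many as order $1/(Lh)$ calibration points per ball, so it applies well beyond the range in which the sets are trivial. The next theorem makes this precise and extends it to the Gaussian kernel.

\begin{theorem}\label{thm:exact}
Fix $\alpha\in(0,1/2]$ and distributions satisfying Assumptions~\ref{as:ac} and~\ref{as:lip}, such that the sources have bounded Lebesgue densities. Let every split have size $n$, and let $h=h_n$ satisfy $\lambda:=nh^d\to\infty$. Suppose that either
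\begin{enumerate}
\item[(i)] $H$ is the box kernel and $h\lambda\to0$, or
\item[(ii)] $H$ is the Gaussian kernel and $h\lambda^2(\log\lambda)^{d/2}\to0$.
\end{enumerate}
Then $\P(\hat q<\infty)\to1$. Moreover, there is an $n_0$, independent of $P_{Y\mid X}$ and of the scores, such that
\[
\P(Y_0\in\hat C)\ge1-\alpha\qquad\text{for all }n\ge n_0.
\]
\end{theorem}

For $h=n^{-a}$, the conditions read $1/(d+1)<a<1/d$ for the box kernel and $2/(2d+1)<a<1/d$ for the Gaussian kernel. Choosing such a bandwidth requires no knowledge of $L$. In both ranges, the last term of \eqref{eq:old} equals one for large $n$.

\begin{remark}[Gaussian perturbations with relative error]
It is classical that a Gaussian vector is a scale mixture of uniform vectors on balls. Draw $R\sim h\chi_{d+2}$ independently of the data, and run the box-kernel method with radius $R$. Then $\tilde X\sim\mathcal N(X_0,h^2I_d)$. Averaging \eqref{eq:box} over $R$ bounds the miscoverage of this variant by $\alpha(1+2Ls)(1+7Ls/B)$, where $s=h\sqrt{d+2}$, plus a remainder that vanishes faster than every power of $h$.
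\end{remark}

\subsection{Sharpness}

In the next theorem, $d=1$ and every split has size $n$. An \emph{instance} is a choice of distributions and scores satisfying Assumptions~\ref{as:ac} and~\ref{as:lip}, with $B\le2$ and $g$ bounded.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C$ such that the following hold for all $\alpha\in(0,1/2]$.
\begin{enumerate}
\item[(a)] Take the box kernel with $Lh\le1$. For all $K$, $n$ and integers $J\ge2$, there is an instance with $\bar p=1/J$ and
\[
\P(Y_0\notin\hat C)\ge\alpha\Bigl(1+\frac{Lh}8\Bigr)-\frac2{n\bar p}.
\]
\item[(b)] Take the box kernel with $Lh\le1$, and suppose that $n\ge\frac C{\alpha Lh}$ and $\log K\ge\frac C{\alpha Lh}\log\frac2{\alpha Lh}$. For every selection rule based on $X_0$, $\tilde X$ and the training data, there is an instance with $\P(Y_0\notin\hat C)\ge3/4$.
\item[(c)] For every $K\ge C$ and all sufficiently large $n$, there are a bounded, symmetric, translation-invariant kernel and an instance with $L\sigma\le C/K$ and $\P(Y_0\notin\hat C)\ge3/4$.
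\end{enumerate}
\end{theorem}

By (a), the order $\alpha Lh$ in \eqref{eq:box} is attained, and exact coverage can fail once $Lh\,n\bar p>16/\alpha$. For fixed $\alpha$, this matches Theorem~\ref{thm:box}(b) up to a constant. The remainder in \eqref{eq:box} is small when $\log K\ll1/(Lh)$, and (b) shows that, for fixed $\alpha$, no selection rule extends this range of $\log K$ by more than a logarithmic factor. By (c), any bound $\alpha+C_KL\sigma$ that holds for all kernels must have $C_K\ge K/(4C)$, which matches Theorem~\ref{thm:main}.

\section{Discussion}

The coverage of \MS{} does not depend on identifying the best source reliably. Its loss is controlled by the amount of localization at every sample size, and it disappears in a range of bandwidths where the threshold is still finite.

Our results have some limits. Exact coverage relies on rounding, so it is proved for $\hat C$ and not for $\Csm$. It also uses fewer local calibration points than one would choose to minimize the variability of the sets. We have not optimized the constants, the dependence on $r$, or the Gaussian bandwidth range. Finally, the kernel in Theorem~\ref{thm:lower}(c) has two scales, and the factor $K$ may be improvable for the Gaussian kernel.

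\begin{thebibliography}{99}\small
\bibitem[Barber et~al.(2021)]{limits} R.~F. Barber, E.~J. Cand\`es, A.~Ramdas, and R.~J. Tibshirani. The limits of distribution-free conditional predictive inference. \emph{Information and Inference}, 2021.
\bibitem[Chakraborty and Maity(2026)]{cm} A.~Chakraborty and S.~Maity. The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471, 2026.
\bibitem[Conrad et~al.(2026)]{conrad} A.~Conrad, R.~Isaev, D.~Belomestny, E.~Moulines, and S.~Samsonov. Beyond marginal validity: finite-sample guarantees for localized conformal prediction. arXiv:2608.06206, 2026.
\bibitem[Cover and Thomas(2006)]{ct} T.~M. Cover and J.~A. Thomas. \emph{Elements of Information Theory}. Wiley, second edition, 2006.
\bibitem[Gibbs et~al.(2025)]{gibbs} I.~Gibbs, J.~J. Cherian, and E.~J. Cand\`es. Conformal prediction with conditional guarantees. \emph{J. R. Stat. Soc. B}, 2025.
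\bibitem[Guan(2023)]{guan} L.~Guan. Localized conformal prediction: a generalized inference framework for conformal prediction. \emph{Biometrika}, 2023.
\bibitem[Hore and Barber(2025)]{hb} R.~Hore and R.~F. Barber. Conformal prediction with local weights: randomization enables robust guarantees. \emph{J. R. Stat. Soc. B}, 2025.
\bibitem[Hore et~al.(2026)]{hcc} R.~Hore, A.~Chatterjee, and S.~Choudhury. Multi-source conformal prediction: leveraging heterogeneity via localization. arXiv:2609.14531, 2026.
\bibitem[Lei and Cand\`es(2021)]{lc} L.~Lei and E.~J. Cand\`es. Conformal inference of counterfactuals and individual treatment effects. \emph{J. R. Stat. Soc. B}, 2021.
\bibitem[Lu et~al.(2023)]{lu} C.~Lu, Y.~Yu, S.~P. Karimireddy, M.~I. Jordan, and R.~Raskar. Federated conformal predictors for distributed uncertainty quantification. \emph{ICML}, 2023.
\bibitem[Min et~al.(2026)]{mpz} Y.~Min, L.~Peng, and C.~Zou. A unified theory of conditional coverage in weighted conformal prediction. arXiv:2605.11602, version of December 2026.
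\bibitem[Tibshirani et~al.(2019)]{tbcr} R.~J. Tibshirani, R.~F. Barber, E.~J. Cand\`es, and A.~Ramdas. Conformal prediction under covariate shift. \emph{NeurIPS}, 2019.
\bibitem[Vovk et~al.(2005)]{vovk} V.~Vovk, A.~Gammerman, and G.~Shafer. \emph{Algorithmic Learning in a Random World}. Springer, 2005.
\bibitem[Yang and Jin(2026)]{yj} Y.~Yang and Y.~Jin. Multi-distribution robust conformal prediction. arXiv:2601.02998, 2026.
\bibitem[Ying et~al.(2024)]{ying} M.~Ying, W.~Guo, K.~Khamaru, and Y.~Hung. Uncertainty quantification with multiple sources. arXiv:2405.06479, 2024.
\end{thebibliography}

\appendix
\part*{Appendix}

\paragraph{Notation.}
Let $\rho_k:=\mathrm dP_k/\mathrm d\nu=g_k/B$. After discarding a $\nu$-null set, we have $0\le\rho_k\le1$ and $\max_k\rho_k=1$ everywhere. Given $\tilde X=t$, write $\nu(w):=\int w\dd\nu$, which is almost surely positive and finite. Define
\[
Q:=\frac{w\nu}{\nu(w)},\qquad \bar g:=\int g\dd Q,\qquad T:=\frac{gQ}{\bar g},\qquad
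\bar\rho_k:=\int\rho_k\dd Q=\frac{\mu_k(t)}{\nu(w)}.
\]
Then $Q$ and $T$ are the conditional laws of $X_0$ given $\tilde X=t$ under $\bar P$ and $P_\test$, respectively, and $Q_k=\rho_kQ/\bar\rho_k$. We measure the local variation of the sources by
\[
D(t):=\iint\max_k|\rho_k(x)-\rho_k(x')|\dd Q(x)\dd Q(x')\in[0,1].
\]
The symbol $\bar\E$ denotes expectation when $X_0\sim\bar P$, and $X_0'$ denotes a conditionally independent copy of $X_0$ given $\tilde X$. For any $F\ge0$ we have $\E F(\tilde X)=\bar\E[\bar gF(\tilde X)]$.

\section{Proofs of results from Section~\ref{sec:theory}}

These proofs use the results of Appendix~\ref{app:general}, which is self-contained.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We bound the terms in Theorem~\ref{thm:general}. First,
\begin{equation}\label{eq:lipg}
\tfrac12\bar\E|g(X_0)-g(X_0')|\le\tfrac L2\bar\E\|X_0-X_0'\|\le L\sigma.
\end{equation}
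Next, each $\rho_k$ is $(L/B)$-Lipschitz with values in $[0,1]$, so
\[
D(t)\le2\int\min\{1,L\|x-t\|/B\}\dd Q(x).
\]
Using $\bar g\le\|g\|_\infty$ gives $\E D(\tilde X)\le2\|g\|_\infty L\sigma/B$. Alternatively, replacing $Q$ by $T$ changes the integral by at most $\TV(T,Q)$. By \eqref{eq:tvT} and \eqref{eq:lipg}, this gives $\E D(\tilde X)\le2L\sigma/B+2L\sigma$. Thus
\begin{equation}\label{eq:lipD}
\E D(\tilde X)\le2\gamma L\sigma/B.
\end{equation}
Substitution proves the claim for $\Csm$, and the claim for $\hat C$ follows from $\Csm\subseteq\hat C$. The last inequality in \eqref{eq:main} uses $\gamma/B\le2$. \qed

\subsection{Proof of Corollary~\ref{cor:free}}

Under $\bar\E$, both $X_0$ and $X_0'$ have law $\bar P$. Also, $\|X_0-X_0'\|\le\|X_0-\tilde X\|+\|X_0'-\tilde X\|\to0$ in probability as $h\to0$. Hence $\bar\E|F(X_0)-F(X_0')|\to0$ for bounded Lipschitz $F$, and by density for every $F\in L^1(\bar P)$. This applies to $g$ and to each $\rho_k$. For any $M>0$,
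\[
\E D(\tilde X)=\bar\E[g(X_0)D(\tilde X)]\le M\sum_k\bar\E|\rho_k(X_0)-\rho_k(X_0')|+\bar\E(g(X_0)-M)_+.
\]
Letting $h\to0$ and then $M\to\infty$ shows that $\E D(\tilde X)\to0$. These quantities depend only on the feature distributions and the kernel, so Theorem~\ref{thm:general} gives the result. \qed

\subsection{Proof of Theorem~\ref{thm:box}}

For a fixed local sample size $N$, rounding gains nothing when $\alpha(N+1)$ is an integer. The randomness of $N$ guarantees a gain on average.

\begin{lemma}\label{lem:round}
Let $\alpha\in(0,1/2]$, $p\in(0,1/2]$, $\ell\ge1$ and $N\sim\mathrm{Binomial}(\ell,p)$. Then
\[
\E\frac{\lfloor\alpha(N+1)\rfloor}{N+1}\le\alpha\Bigl(1-\frac1{3(1+\ell p)}\Bigr).
\]
\end{lemma}

\begin{proof}
Put $M=\ell+1$ and $b_j=\P(N+1=j)/j$ for $j\in[M]$, so that $b_j\propto\binom Mjp^j(1-p)^{M-j}$. For $2\le j<M$,
\[
\frac{b_{j-1}b_{j+1}}{b_j^2}=\frac{j(M-j)}{(j+1)(M-j+1)}\ge\frac14,
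\]
and hence $b_j\le b_{j-1}+b_{j+1}$. Also $b_M\le b_{M-1}$, because $p\le1/2$.

Let $I$ be the set of $j\in[M]$ with $\alpha j-\lfloor\alpha j\rfloor<\alpha$. Then $1\notin I$, and $I$ contains no two consecutive integers, because $\alpha\le1/2$. It follows that $\sum_{j\in I}b_j\le2\sum_{j\notin I}b_j$. Therefore
\[
\alpha-\E\frac{\lfloor\alpha(N+1)\rfloor}{N+1}
=\sum_jb_j(\alpha j-\lfloor\alpha j\rfloor)
\ge\frac\alpha3\sum_jb_j=\frac\alpha3\,\E\frac1{N+1}.
\]
Jensen's inequality completes the proof.
\end{proof}

Fix $\tilde X=t$ and the training data. Put $A=B_h(t)$, $p_k=P_k(A)$, $p_*=\max_kp_k$ and $\delta=2Lh/B$. Here $Q=\bar P(\cdot\mid A)$ and $\bar\rho_k=p_k/\nu(A)$. Let $\phi_k(x)$ be the probability that the unsmoothed set of source $k$ misses $Y_0$ when $X_0=x$, and let $\beta_k=\int\phi_k\dd Q$.

Each $\rho_k$ varies by at most $\delta$ on $A$, and some $\rho_k$ equals one at a point of $A$. Hence
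\begin{equation}\label{eq:pstar}
p_*\ge(1-\delta)\nu(A).
\end{equation}
A miss requires at least $1/\alpha-1\ge1/(2\alpha)$ calibration points in $A$. By Markov's inequality,
\begin{equation}\label{eq:sparse}
\beta_k\le2\alpha m_kp_k.
\end{equation}
Suppose that $p_k>0$. Given that $N$ calibration points fall in $A$, they are exchangeable with a test point drawn from $Q_k$, which is therefore missed with probability at most $\lfloor\alpha(N+1)\rfloor/(N+1)$. Since $\mathrm dQ_k/\mathrm dQ\ge1-\delta/\bar\rho_k$, Lemma~\ref{lem:round} gives
\begin{equation}\label{eq:dense}
\Bigl(1-\frac\delta{\bar\rho_k}\Bigr)\beta_k\le\alpha(1-\theta_k),
\qquad\theta_k:=\frac{\one\{p_k\le1/2\}}{3(1+m_kp_k)}.
\end{equation}
Finally, $g\le\bar g+2Lh$ on $A$, and $\bar\E\bar g=1$. So if $\cG$ is an event determined by $\tilde X$ and the training data, and $\beta_{\hat k}\le b$ on $\cG$, then
\begin{equation}\label{eq:transfer}
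\P(Y_0\notin\hat C,\ \cG)=\bar\E\Bigl[\one_\cG\int g\phi_{\hat k}\dd Q\Bigr]\le(1+2Lh)\,b.
\end{equation}

\paragraph{Part (a).}
If $K=1$, then $Q=Q_1$ and $\beta_1\le\alpha$, so \eqref{eq:transfer} suffices. If $K\ge2$ and $\delta>1/8$, the remainder in \eqref{eq:box} exceeds one. We may thus assume that $\delta\le1/8$. There are three cases.

First suppose that $p_k\ge p_*/2$. Then $\bar\rho_k\ge7/16$ by \eqref{eq:pstar}, and \eqref{eq:dense} gives
\[
\beta_k\le\frac\alpha{1-16\delta/7}\le\alpha\Bigl(1+\frac{16\delta}5\Bigr)\le\alpha\Bigl(1+\frac{7Lh}B\Bigr).
\]

Next suppose that $p_k<p_*/2$ and $\delta m\nu(A)\le1/9$. We claim that $\beta_k\le\alpha$. If $m_kp_k\le1/2$, this is \eqref{eq:sparse}. Otherwise, since $p_k\le1/2$,
\[
\theta_k\ge\frac1{9m_kp_k}\ge\frac{\delta m_k\nu(A)}{m_kp_k}=\frac\delta{\bar\rho_k},
\]
and the claim follows from \eqref{eq:dense}.

In the remaining case, $p_k<p_*/2$ and $\delta m\nu(A)>1/9$. By \eqref{eq:pstar} and $m\le rn$, we then have $np_*\ge7/(72\delta r)$. By Lemma~\ref{lem:chernoff}, the probability given $\tilde X=t$ of selecting such a source is at most
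\[
K\exp(-np_*/12)\le K\exp\bigl(-B/(250\,rLh)\bigr).
\]
Applying \eqref{eq:transfer} to the event that $\hat k$ falls in one of the first two cases proves \eqref{eq:box}.

\paragraph{Part (b).}
Now $\delta\le2Lh\le1/16$. By \eqref{eq:transfer}, it is enough to show that $\beta_k\le\alpha(1-2Lh)$ for every $k$. If $m_kp_k\le1/3$, this follows from \eqref{eq:sparse}. Otherwise $\theta_k\ge1/(12m_kp_k)$, and \eqref{eq:pstar} gives
\[
\frac\delta{\bar\rho_k}\le12\theta_k\,\delta m\nu(A)\le12\theta_k\cdot\frac{16}{15}\cdot2Lh\,m\bar p\le\frac45\theta_k.
\]
Moreover, $2Lh\le1/(16(1+m\bar p))\le\theta_k/5$. By \eqref{eq:dense},
\[
\beta_k\le\alpha\,\frac{1-\theta_k}{1-4\theta_k/5}\le\alpha(1-\theta_k/5)\le\alpha(1-2Lh).
\]
The argument does not use the form of the selection rule. \qed

\subsection{Proof of Theorem~\ref{thm:exact}}

In both cases $h\to0$. Let $F$ bound the source densities. The positive constants $c,C$ below may change from line to line. They do not depend on $n$, $t$, the scores or $P_{Y\mid X}$.

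\paragraph{Local mass of the selected source.}
Under $\bar\E$, the Lebesgue density of $\tilde X$ is at most $K\mu_*$. The event $\{\mu_*(\tilde X)<c_0,\ \|\tilde X\|\le M\}$ thus has probability at most $Kc_0\operatorname{vol}(B_M(0))$. The laws of $\tilde X$ are tight, so $\mu_*(\tilde X)$ is bounded away from zero in probability. The same holds under the test law, because $g\in L^1(\bar P)$. Since $\|H\|_\infty\asymp h^{-d}$ and $\lambda\to\infty$, Lemma~\ref{lem:chernoff} shows that for each $\zeta>0$ there is a $c_0>0$ such that
\[
\cG:=\{\mu_*(\tilde X)\ge c_0,\ \mu_{\hat k}(\tilde X)\ge\mu_*(\tilde X)/2\}
\]
has probability at least $1-\zeta$ for large $n$.

For the box kernel, $P_{\hat k}(B_h(\tilde X))\ge ch^d$ on $\cG$. The local calibration count therefore diverges in probability, and $\P(\hat q<\infty)\to1$. Also $\bar p\le Ch^d$, so Theorem~\ref{thm:box}(b) applies for large $n$. This proves case (i).

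For the Gaussian kernel, rescale the weights to $w(x)=\exp(-\|x-t\|^2/(2h^2))\le1$. Choose $0<a<b$ such that $F\cdot\P(\chi_d\notin[a,b])\le c_0/4$, and let $A=\{x:ah\le\|x-t\|\le bh\}$. On $\cG$, this annulus contributes at least $c_0/4$ to $\mu_{\hat k}(t)$, so $P_{\hat k}(A)\ge ch^d$. The weights are bounded below on $A$. Hence $W$ diverges in probability, and again $\P(\hat q<\infty)\to1$.

\paragraph{The rounding gain for Gaussian weights.}
Take $\zeta=1/2$. Fix $t$ and training data in $\cG$, write $k=\hat k$, and let $\Gamma=\{\pv_U\le\alpha<\pv_1\}$. Let $\P_k$ denote probability when $X_0\sim Q_k$. Define
\[
\Lambda:=\min_{s\in\R}\Bigl|\alpha W-\sum_{i=0}^nw_i\one\{S_i\ge s\}\Bigr|.
\]
By Lemma~\ref{lem:wcp}, given the unordered observations, the event $\{\pv_U\le\alpha\}$ has probability $\alpha$. Its subevent $\{\pv_1\le\alpha\}$ has probability $W^{-1}\sum_iw_i\one\{S_i\ge s\}$ for some $s$. Thus $\P_k(\Gamma)\ge\E_k[\Lambda/W]$.

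With probability at least $1-\exp(-c\lambda)$, some calibration feature lies in $A$. Condition on the first such index $j$ and on all observations other than the $j$th. Then $X_j$ has law $P_k(\cdot\mid A)$, whose density is at most $Ch^{-d}$. It follows that $\|X_j-t\|/h\in[a,b]$, and hence also $w_j$, has a density bounded by a constant.

Order the other observations by decreasing score, and let $\Sigma$ be the set of partial sums of their weights, including zero. The $\epsilon$-neighborhood of $\Sigma$ has Lebesgue measure at most $2\epsilon+\sum_{i\ne j}\min\{w_i,2\epsilon\}$. If $\Lambda\le\epsilon$, then, whatever the value of $S_j$, either $\alpha w_j$ or $(\alpha-1)w_j$ lies within $\epsilon$ of the fixed set $\Sigma-\alpha\sum_{i\ne j}w_i$. Therefore, for $\epsilon\le1/4$ and $\lambda\ge1$,
\begin{align*}
\P_k(\Lambda\le\epsilon)&\le\exp(-c\lambda)+C\Bigl(\epsilon+nF\int\min\{w(x),2\epsilon\}\dd x\Bigr)\\
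&\le\exp(-c\lambda)+C\lambda\epsilon\bigl(\log(1/\epsilon)\bigr)^{d/2}.
\end{align*}
Take $\epsilon$ to be a sufficiently small constant multiple of $\lambda^{-1}(\log\lambda)^{-d/2}$. The bound is then at most $1/4$ for large $n$. Markov's inequality also gives $\P_k(W>C\lambda)\le1/4$. Consequently,
\[
\P_k(\Gamma)\ge c\lambda^{-2}(\log\lambda)^{-d/2}.
\]

\paragraph{Conclusion.}
On $\cG$, we have $\TV(T,Q_{\hat k})\le\TV(T,Q)+2D(\tilde X)$ by \eqref{eq:tvk}. The right-hand side has expectation at most $Ch$, by \eqref{eq:tvT}, \eqref{eq:lipg} and \eqref{eq:lipD}. Thus $\P(\Gamma)\ge c\lambda^{-2}(\log\lambda)^{-d/2}-Ch$ under the actual test law. By Theorem~\ref{thm:main},
\[
\P(Y_0\notin\hat C)=\P(Y_0\notin\Csm)-\P(\Gamma)\le\alpha+Ch-c\lambda^{-2}(\log\lambda)^{-d/2}.
\]
Under (ii), this is at most $\alpha$ for large $n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

All three constructions use the score $s(x,y)=y$. We specify densities on the support of $\bar P$, and extend them linearly across gaps and as constants beyond the endpoints. A \emph{remote atom} is a point placed far enough away that it lies outside every kernel window around the test point and does not affect the Lipschitz constants.

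\paragraph{Part (a).}
Let every source be uniform on $J$ pairs of atoms. The atoms of a pair are $h$ apart, and the gaps between pairs exceed $2h$. Then $B=1$, $g_k\equiv1$ and $\bar p=1/J$. Put $\epsilon=Lh/2$. At each left atom, set $g=1-\epsilon$ and $Y\sim\mathrm{Unif}[0,1]$. At each right atom, set $g=1+\epsilon$ and $Y\sim\mathrm{Unif}[1,2]$.

Let $N$ be the local calibration count, and recall that $\E[1/(N+1)]\le1/(np)$ for $N\sim\mathrm{Binomial}(n,p)$. With probability $1/2$, the ball $B_h(\tilde X)$ contains one atom. The conditional miscoverage is then $\E[\lfloor\alpha(N+1)\rfloor/(N+1)]\ge\alpha-2/(n\bar p)$.

Otherwise the ball contains a pair. Let $\phi_-$ and $\phi_+$ be the miscoverage probabilities at its left and right atoms, and put $\zeta=\E[1/(N+1)]\le1/(n\bar p)$. Exchangeability gives $\beta:=(\phi_-+\phi_+)/2\ge\alpha-\zeta$. Let $v$ be the number of calibration points at the right atom, divided by $N+1$. Given the counts, a test point at the left atom has a uniform rank among the points there. It is therefore missed with probability at most $(\alpha-v)_+/(1-v)\le\alpha(1-v)$, where we used $\alpha\le1/2$. Since $\E v=(1-\zeta)/2$, we obtain $\phi_-\le\alpha(1+\zeta)/2$. The conditional miscoverage under the test law is
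\[
\beta+\epsilon(\beta-\phi_-)\ge\alpha+\epsilon\alpha/2-2\zeta.
\]
Averaging the two cases proves (a).

\paragraph{Part (b).}
We hide one good source among $K$ and apply Fano's inequality. \citet{cm} use the same tool to bound the cost of adapting to many sources in estimation.

Put $\epsilon=Lh/20$ and $q=40/(\alpha\epsilon n)$, so that $20q\le1$ for large $C$. In instance $j\in[K]$, the masses at the points $0$ and $h/10$ are
\[
(q,\,19q)\ \text{ for source }j,\qquad
\bigl(\epsilon q,\,\tfrac1{40n}\bigr)\ \text{ for the other sources},\qquad
\bigl(\tfrac1{20},\,\tfrac{19}{20}\bigr)\ \text{ for }P_\test.
\]
All remaining mass lies at one remote atom. Then $B\le2$, and $g$ and $g_j$ are each constant on the two points. For $k\ne j$, the values of $\rho_k$ there are $\epsilon$ and $\alpha\epsilon/30400$. Since $B\epsilon\le Lh/10$, Assumption~\ref{as:lip} holds. Let $Y=\one\{X=h/10\}$.

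Consider the reference law under which all $K$ sources have the second distribution above. The Kullback--Leibler divergence of the training data in instance $j$ from this law is at most
\[
I:=20nq\log\frac{30400}{\alpha\epsilon}=\frac{800}{\alpha\epsilon}\log\frac{30400}{\alpha\epsilon},
\]
because the remote atom contributes a nonpositive term. The pair $(X_0,\tilde X)$ is independent of the training data and has the same law in every instance. Given this pair, Fano's inequality \citep{ct} bounds the average over $j$ of the probability that $\hat k=j$ by $(I+\log2)/\log K$. This is at most $1/20$ for large $C$.

With probability $0.95^2$, we have $X_0=h/10$ and $0\in B_h(\tilde X)$. A source $k\ne j$ has expected calibration counts $40/\alpha$ at $0$ and $1/40$ at $h/10$. By Chebyshev's and Markov's inequalities, with probability at least $0.95$ it has at least $1/\alpha$ points at $0$ and none at $h/10$. If such a source is selected, its set misses $Y_0=1$. The miscoverage averaged over $j$ is therefore at least $0.95^4>3/4$.

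\paragraph{Part (c).}
Let $H$ be the mixture of the box kernels with radii $1$ and $b=1/(25n)$, with weights $19/20$ and $1/20$. Take
\[
P_1=P_\test=\tfrac{19}{20}\delta_0+\tfrac1{20}\mathrm{Unif}[-1,1],\qquad Y=\one\{X=0\}.
\]
Put $\epsilon=60000/(K-1)$, which is at most one for large $C$. For $k\ge2$, let $P_k$ have density $\epsilon|x|$ with respect to $P_1$ on $[-1,1]$, and place its remaining mass at one remote atom. Then $B\le2$, Assumption~\ref{as:lip} holds with $L=2\epsilon$, and $\sigma\le1$.

With probability at least $0.95^3$, we have $X_0=0$ and $1/40\le|\tilde X|\le39/40$. Fix such a value $\tilde X=t$, and let $n\ge2$. The window $[t-b,t+b]$ has mass $1/(500n)$ under $P_1$, and mass at least $\epsilon/(20000n)$ under every other source. So, with probability at least $0.998(1-\exp(-3))$, it contains no training point of source $1$ and at least one of another source. In that case the average in \eqref{eq:select} is below $1/2$ for source $1$, and at least $1/(40bn)=5/8$ for the other source. Hence $\hat k\ne1$.

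Every source $k\ge2$ gives mass at least $\epsilon/80$ to $[t-1,t+1]$. With probability tending to one as $n\to\infty$, uniformly in $t$, the selected source thus has at least $1/\alpha$ calibration points in this interval. Each has weight at least $w_0$, and all calibration scores equal zero, so $Y_0=1$ is missed. The miscoverage is at least $0.95^3\cdot0.998\,(1-\exp(-3))-o(1)$, which exceeds $3/4$ for large $n$. \qed

\section{General finite-sample coverage guarantee for \MS}\label{app:general}

The following result holds on any measurable feature space. It involves only the average local variation of the densities.

\begin{theorem}[General coverage guarantee]\label{thm:general}
Under Assumption~\ref{as:ac}, for every $\alpha\in(0,1)$, every kernel and all sample sizes,
\[
\bigl|\P(Y_0\notin\Csm)-\alpha\bigr|\le\tfrac12\bar\E|g(X_0)-g(X_0')|
+\E\min\bigl\{8KrD(\tilde X),\ 2D(\tilde X)+\eta(\tilde X)\bigr\}.
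\]
\end{theorem}

\begin{proof}
Given $\tilde X=t$ and the training data, the source $\hat k$ and its score are fixed. Its calibration sample is still i.i.d., and $X_0\sim T$ independently of that sample. Replacing $T$ by $Q$ changes the miscoverage by at most $\TV(T,Q)$, and
\begin{equation}\label{eq:tvT}
\E\,\TV(T,Q)=\tfrac12\bar\E|g(X_0)-\bar g|\le\tfrac12\bar\E|g(X_0)-g(X_0')|.
\end{equation}
It remains to bound the error when $X_0\sim Q$, averaged over the training data. Lemmas~\ref{lem:one} and~\ref{lem:sum} bound it by $8KrD(t)$.

For the other bound we use the good-selection event of \citet{hcc}. Since $\max_k\rho_k(x')=1$ for every $x'$, we have $\max_k\bar\rho_k\ge1-D(t)$. Also, $\TV(Q,Q_k)=\int|\rho_k-\bar\rho_k|\dd Q/(2\bar\rho_k)\le D(t)/(2\bar\rho_k)$. Hence
\begin{equation}\label{eq:tvk}
\mu_k(t)\ge\tfrac12\mu_*(t)\quad\Longrightarrow\quad
\TV(Q,Q_k)\le\min\Bigl\{1,\frac{D(t)}{1-D(t)}\Bigr\}\le2D(t).
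\end{equation}
By Lemma~\ref{lem:wcp}, the error of such a source is at most $2D(t)$. By Lemma~\ref{lem:chernoff}, the probability of selecting any other source is at most $\eta(t)$.
\end{proof}

\subsection{Supporting lemmas and their proofs}

Throughout this subsection, $\tilde X=t$ is fixed. For $w(x)>0$, define
\begin{align*}
a_k(x,z)&:=m_k\,\E\Bigl[\frac1{w(x)+w(z)+\sum_{i=2}^{m_k}w(X_i)}\Bigr],\qquad X_i\overset{\mathrm{iid}}\sim P_k,\\
u_k(x)&:=\int a_k(x,z)\,w(z)\,\bigl(\rho_k(z)-\rho_k(x)\bigr)_+\dd\nu(z).
\end{align*}
The function $a_k$ is symmetric on $\{w>0\}$, and
\begin{equation}\label{eq:mass}
0\le u_k(x)\le\int a_k(x,z)w(z)\rho_k(z)\dd\nu(z)=\E\Bigl[1-\frac{w_0}W\Bigm|X_0=x\Bigr]\le1.
\end{equation}
Note that $u_k$ does not depend on the score. The first lemma bounds the error of one source in terms of $u_k$.

\begin{lemma}\label{lem:one}
Fix $k$ and the score $s_k$, and let $X_0\sim Q$. Then $|\P(\pv_U\le\alpha)-\alpha|\le\int u_k\dd Q$.
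\end{lemma}

\begin{proof}
Let $M=\one\{\pv_U\le\alpha\}$. Given the observations, and independently of $U$, draw $I\in\{0,\dots,m_k\}$ with probabilities $w_i/W$. Set $\xi=1$ if $I=0$, and $\xi=\rho_k(X_0)/\rho_k(X_I)$ otherwise. This is well defined, since $\rho_k>0$ almost surely at calibration points. Summing over the values of $I$ gives
\begin{equation}\label{eq:xi}
\E[(1-\xi)_+\mid X_0=x]=u_k(x).
\end{equation}

Consider first the event $E=\{\rho_k(X_0)>0\}$. Let $\Psi=W^{-1}\sum_{i=0}^{m_k}w_i/\rho_k(X_i)$, with $\Psi=0$ if $W=0$. This is a symmetric function of the observations. Write $\E^\circ$ for expectation when all $m_k+1$ observations are i.i.d.\ from source $k$. Because $\rho_kQ=wP_k/\nu(w)$,
\[
\E[M\xi\one_E]=\frac{\E^\circ[Mw_0\Psi]}{\nu(w)},\qquad
\E[\xi\one_E]=\frac{\E^\circ[w_0\Psi]}{\nu(w)}.
\]
Exchangeability and \eqref{eq:tile} give $\E^\circ[Mw_0\Psi]=\alpha\E^\circ[w_0\Psi]$. Exchangeability also gives
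\[
\E^\circ[w_0\Psi]=\frac{\E^\circ[W\Psi]}{m_k+1}=\E^\circ\Bigl[\frac{w_0}{\rho_k(X_0)}\Bigr]=\nu(w)\,\P(E).
\]
Thus $\E[(1-\xi)\one_E]=0$ and $\E[(M-\alpha)\one_E]=\E[M(1-\xi)\one_E]$. The positive and negative parts of $(1-\xi)\one_E$ have equal means, and $0\le M\le1$. Hence
\[
|\E[(M-\alpha)\one_E]|\le\E[(1-\xi)_+\one_E].
\]

On $E^c$ we have $(1-\xi)_+=\one\{I\ne0\}$. Given the observations, $\pv_U$ is uniform on a subinterval of $[0,1]$ of length at least $w_0/W$. Its total variation distance from $\mathrm{Unif}[0,1]$ is therefore at most $1-w_0/W$, which is the conditional probability that $I\ne0$. So the last display also holds with $E^c$ in place of $E$. Adding the two bounds and using \eqref{eq:xi} proves the lemma.
\end{proof}

The next lemma is the main step. It uses no concentration inequality, which is why it holds for all kernels and sample sizes.

\begin{lemma}\label{lem:sum}
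Let $\pi_k=\P(\hat k=k\mid\tilde X=t)$. Then $\sum_k\pi_k\int u_k\dd Q\le8KrD(t)$.
\end{lemma}

\begin{proof}
Fix a point $x'$, put $c_k=\rho_k(x')$, and choose $j$ with $c_j=1$. Let
\[
\omega(x)=\max_k|\rho_k(x)-c_k|\in[0,1],\qquad\bar\omega=\int\omega\dd Q.
\]
We prove the bound $8Kr\bar\omega$. Averaging over $x'\sim Q$ then gives the lemma. Since $\rho_j+\omega\ge1$, we have
\begin{equation}\label{eq:anchor}
\rho_k\le c_k\rho_j+2\omega,\qquad
|\rho_k(z)-\rho_k(x)|\le\omega(x)+\omega(z)\le\omega(x)\rho_j(z)+2\omega(z).
\end{equation}

\paragraph{Controlling a single source.}
By the symmetry of $a_k$,
\[
\int\rho_ku_k\dd Q=\iint\frac{a_k(x,z)w(x)w(z)}{2\nu(w)}\min\{\rho_k(x),\rho_k(z)\}\,|\rho_k(x)-\rho_k(z)|\dd\nu(x)\dd\nu(z).
\]
The product of the last two factors is at most $\rho_k(z)\omega(x)+\rho_k(x)\omega(z)$. Using symmetry again and \eqref{eq:mass}, and then $c_k\le\rho_k+\omega$, we obtain
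\begin{equation}\label{eq:single}
\int\rho_ku_k\dd Q\le\bar\omega,\qquad c_k\int u_k\dd Q\le2\bar\omega.
\end{equation}

\paragraph{Decomposing the sum.}
Let $V=\sum_{i=1}^{n_j}w(X^{\mathrm{train}}_{i,j})$ be the total training weight of source $j$. An additional independent draw from $P_j$ is exchangeable with these training features. With the convention $0/0=0$, this gives
\begin{equation}\label{eq:V}
\int\E\Bigl[\frac{w(z)}{w(z)+V}\Bigr]\dd P_j(z)\le\frac1n,
\qquad\text{and hence}\qquad
\int\E\min\Bigl\{1,\frac{w(z)}V\Bigr\}\dd P_j(z)\le\frac2n.
\end{equation}
Insert $1\le\rho_j+\omega$ into the sum, and apply \eqref{eq:single} to the term $k=j$. This yields
\[
\sum_k\pi_k\int u_k\dd Q\le2\bar\omega+R+\sum_{k\ne j}R_k,
\]
where
\begin{align*}
R&=\sum_{k\ne j}\int\P\bigl(\hat k=k,\ V<w(x)\bigr)\,u_k(x)\rho_j(x)\dd Q(x),\\
R_k&=\int\P\bigl(\hat k=k,\ V\ge w(x)\bigr)\,u_k(x)\rho_j(x)\dd Q(x).
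\end{align*}

\paragraph{Controlling $R$.}
Here the test point outweighs the whole training sample of source $j$. By \eqref{eq:anchor} and $m_k\le rn$, for every $k$,
\[
u_k(x)\le rn\int\frac{w(z)}{w(x)+w(z)}\bigl(\omega(x)\rho_j(z)+2\omega(z)\bigr)\dd\nu(z).
\]
This bound does not depend on $k$, and the probabilities in $R$ sum to at most $\P(V<w(x))$. On the event $\{V<w(x)\}$, the fraction is at most $w(z)/(V+w(z))$. By \eqref{eq:V}, the first summand therefore contributes at most $r\bar\omega$ to $R$. For the second summand, use $w(x)w(z)/(w(x)+w(z))\le w(z)$ and integrate over $x$ first. Its contribution is at most
\[
2rn\int\omega\dd Q\int\P\bigl(V<w(x)\bigr)\dd P_j(x)\le4r\bar\omega,
\]
again by \eqref{eq:V}. Thus $R\le5r\bar\omega$.

\paragraph{Controlling $R_k$.}
Let $k\ne j$. If $V>0$ and $\hat k=k$, then \eqref{eq:select} implies
\[
\sum_{i=1}^{n_k}\min\Bigl\{1,\frac{n_j\,w(X_{i,k}^{\mathrm{train}})}{n_kV}\Bigr\}\ge1.
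\]
Source $k$ is independent of $V$, and $n_j,n_k\le rn$. Markov's inequality and \eqref{eq:anchor} therefore give, on $\{V>0\}$,
\[
\P(\hat k=k\mid V)\le rn\int\min\Bigl\{1,\frac wV\Bigr\}\rho_k\dd\nu
\le rn\,c_k\int\min\Bigl\{1,\frac wV\Bigr\}\dd P_j+\frac{2rn\,\nu(w)\,\bar\omega}V.
\]
For $w(x)>0$, multiply by $\one\{V\ge w(x)\}$, take expectations, and integrate against $u_k\rho_j\dd Q$. Using $u_k\le1$, $\rho_j\le1$, \eqref{eq:V} and \eqref{eq:single}, we find
\[
R_k\le2rc_k\int u_k\dd Q+2rn\,\bar\omega\int\E\Bigl[\frac{w(x)}V\one\{V\ge w(x)\}\Bigr]\dd P_j(x)\le8r\bar\omega.
\]
Altogether, the sum is at most $(2+5r+8(K-1)r)\bar\omega\le8Kr\bar\omega$, since $r\ge1$.
\end{proof}

The last lemma is a standard Chernoff bound. For the box kernel, \citet[Appendix~C]{hcc} obtain a similar estimate from Bernstein's inequality.

\begin{lemma}\label{lem:chernoff}
$\P\bigl(\mu_{\hat k}(t)<\mu_*(t)/2\mid\tilde X=t\bigr)\le\eta(t)$.
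\end{lemma}

\begin{proof}
We may assume that $H$ is bounded. Let $A_k$ be the average in \eqref{eq:select} divided by $\|H\|_\infty$. It is an average of $n_k\ge n$ i.i.d.\ variables in $[0,1]$ with mean $v_k=\mu_k(t)/\|H\|_\infty$. Jensen's inequality and the convexity of the exponential give $\E e^{n\theta A_k}\le\exp(nv_k(e^\theta-1))$ for all real $\theta$. Let $j$ maximize $v_j$, and suppose that $v_k<v_j/2$. Taking $e^\theta=\sqrt2$ and using independence,
\[
\P(A_k\ge A_j)\le\E e^{n\theta(A_k-A_j)}\le\exp\bigl(-(\tfrac32-\sqrt2)\,nv_j\bigr)\le\exp(-nv_j/12).
\]
A union bound over $k$ completes the proof.
\end{proof}

\end{document}
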